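# An Extrapolated Active-Set Algorithm for Ball/Sphere Constrained Optimization with Superlinear Convergence for Every $C^2$ Subanalytic Objective

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the minimization of a twice continuously differentiable function over a product of balls and spheres. The filter active-set algorithm of Shen, Zhang and Yang converges superlinearly under strict complementarity, second-order sufficiency and two hypotheses on its quasi-Newton matrices. We give a deterministic active-set algorithm that needs none of these four conditions when the objective is also subanalytic, for example real analytic or semialgebraic. From every feasible starting point, the whole sequence converges to a KKT point with Q-order greater than one. All but finitely many iterations use one function value, two gradients and one linear system. The limit may be nonisolated and arbitrarily degenerate. The order depends on the problem, and this is unavoidable: even for analytic objectives on the unit disk, no deterministic method using derivatives up to order two has an order per evaluation bounded away from one. The results are asymptotic and assume exact arithmetic.

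**Keywords.** Active set, ball/sphere constraints, degenerate solutions, superlinear convergence, extrapolation, subanalytic functions

**AMS subject classification.** 65K05, 90C30, 32B20

## 1 Introduction

This paper is concerned with the ball/sphere constrained optimization problem

$$\text{(BCOP)}\quad\left\{\begin{array}{ll}\min\limits_{x\in\mathbb R^n}& f(x)\\ \text{s.t.}& c_i(x):=\|x_{[i]}\|^2-1=0,\ i\in\mathcal E,\\ & c_i(x):=\|x_{[i]}\|^2-1\le 0,\ i\in\mathcal I.\end{array}\right.$$

Here $x$ consists of the blocks $x_{[i]}\in\mathbb R^{p_i}$, the sets $\mathcal E$ and $\mathcal I$ partition $\{1,\dots,m\}$, and $f$ need not be convex. The model includes the nearest correlation matrix problem with factor structure [4] and the maximal correlation problem [7], both of which have polynomial objectives.

Shen, Zhang and Yang [18] designed a filter active-set algorithm for BCOP. They assume that $f$ is $C^2$ (their (A1)) and that the quasi-Newton matrices are bounded and uniformly positive definite (A2). Their algorithm then stops at a KKT point or has a KKT accumulation point [18, Theorem 3.11]. It converges superlinearly if strict complementarity (A3), second-order sufficiency (A4) and a Dennis–Moré condition (A5) hold as well [18, Theorem 4.8].

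Conditions (A2) and (A5) concern the run of the algorithm. Conditions (A3) and (A4) concern its unknown limit, and they can fail for structural reasons. Up to a constant, the objective of the factor problem is $\sum_{i\ne j}(\gamma_{ij}-x_{[i]}^Tx_{[j]})^2$. It is invariant under a common rotation of the blocks, so with two or more factors no nonzero solution is isolated. If all $\gamma_{ij}$ vanish, it is a homogeneous quartic, and the Łojasiewicz inequality $|f(x)-f(x^*)|^\theta\le C\|\nabla f(x)\|$ fails at the minimizer $x^*=0$ for every $\theta<3/4$.

Much work has gone into weakening such conditions. Strict complementarity is not needed for Newton-type methods under second-order sufficiency [3]. Recent QP-free methods on manifolds still obtain their rate at isolated KKT points [22]. Nonisolated minimizers can be treated under a Lipschitzian error bound [16, 23], and monotone problems under Hölderian error bounds with restricted exponents [12]. The Łojasiewicz inequality holds for all analytic functions, but the rates derived from it are sublinear for large $\theta$ [1]. For cubic regularization, it gives superlinear convergence when $\theta<2/3$ [24]. Tensor methods reach flatter minimizers, provided that their order is matched to the flatness and their polynomial subproblems are solved [8].

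There are also tools for singular equations. Deflation restores local quadratic convergence once the singularity structure has been determined [11, 13]. For explicitly given polynomials, algebraic algorithms have a $\log\log(1/\varepsilon)$ dependence on the accuracy [17]. To our knowledge, no earlier theorem gives superlinear convergence for every analytic objective and every starting point with a fixed number of gradients and linear systems per iteration.

We prove such a theorem. Our results are as follows.

- If $f$ is $C^2$, every accumulation point of the proposed algorithm is a KKT point (Theorem 3.2).
- If $f$ is also subanalytic near the feasible set, the whole sequence converges to a KKT point with Q-order $\omega>1$. Eventually each iteration uses one function value, two gradients and one linear system (Theorem 4.7). No counterpart of (A2)–(A5) and no restriction on an error bound exponent is assumed. In particular, every instance of the two applications is covered.
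- The order cannot be made independent of $f$ by any deterministic method that uses a fixed number of function, gradient and Hessian evaluations per iteration (Theorem 5.3).

The algorithm adds a small linear term to $f$ and follows a curve of KKT points as this term vanishes. Its ingredients have a history. Generic linear perturbations remove degeneracy [20], and probability-one homotopies rest on the same use of Sard's theorem [6]. The closest earlier work is the power series endgame of Morgan, Sommese and Wampler [14], which estimates the singular endpoint of a homotopy path by interpolation in a fractional power of the parameter. Such reparametrizations also appear for degenerate central paths [2, 21]. Refreshing one finite-difference column per iteration goes back to Polak [15]. What we add is a schedule under which one approximate Newton step per iteration follows the curve at a superlinear rate, together with a globalization that needs no knowledge of the singularity.

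Subanalyticity is not assumed in [18]. Some hypothesis of this kind is to be expected, since bisection is asymptotically nearly optimal for general $C^\infty$ equations in one variable [19]. Our algorithm is not a limited memory method. We do not bound the work done before the fast phase begins, and we make no claim about practical efficiency.

Section 2 describes the algorithm. Sections 3 and 4 treat its global and local convergence. Section 5 proves the lower bound, and Section 6 concludes.

We write $\Omega$ for the feasible set and $L(x,\lambda)=f(x)+c(x)^T\lambda$. For an index set $\mathcal A$, the vector $c_{\mathcal A}$ has entries $c_i$, $i\in\mathcal A$, and the matrix $\nabla c_{\mathcal A}$ has columns $\nabla c_i$. The $i$th block of $\nabla f$ is $\nabla_{[i]}f$. The coordinate vectors of $\mathbb R^n$ are $e_j$, with $j$ read modulo $n$. Unmarked norms are Euclidean or spectral.

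## 2 Algorithm

### 2.1 The working set

A *working set* is a set $\mathcal A$ with $\mathcal E\subseteq\mathcal A\subseteq\{1,\dots,m\}$. Let $\Omega_{\mathcal A}=\{x\in\Omega\mid c_{\mathcal A}(x)=0\}$. A nearest point $\mathrm P_{\mathcal A}(x)$ of $\Omega_{\mathcal A}$ is obtained by normalizing every block with $i\in\mathcal A$ or $\|x_{[i]}\|>1$. A zero block with $i\in\mathcal A$ is replaced by a fixed unit vector. By the triangle inequality,

$$\|\mathrm P_{\mathcal A}(x)-x'\|\le2\|x-x'\|\qquad\text{for all }x'\in\Omega_{\mathcal A}.\tag{2.1}$$

To measure optimality on $\Omega$, put $\lambda_i(x)=-\frac12x_{[i]}^T\nabla_{[i]}f(x)$ and

$$\psi(x)=\|\nabla_xL(x,\lambda(x))\|+\|\min\{-c_{\mathcal I}(x),\lambda_{\mathcal I}(x)\}\|.$$

The multiplier of a KKT point $x$ is necessarily $\lambda(x)$. Hence the zeros of $\psi$ in $\Omega$ are exactly the KKT points. If $f$ is $C^2$, then $\psi$ is Lipschitz on $\Omega$.

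### 2.2 The perturbed KKT system

The algorithm works in *levels* $\nu=1,2,\dots$. Consider all triples $(a,b,q)$ in which $a,b\in\mathbb Q^n$ have norm at most one and $q$ is a positive integer. Fix, independently of $f$, a sequence in which each such triple occurs infinitely often. Level $\nu$ uses the $\nu$th triple and one working set $\mathcal A$.

Let $v(t)=t^qa+t^{2q}b$. For $z=(x,\lambda)\in\mathbb R^n\times\mathbb R^{|\mathcal A|}$ and $B\in\mathbb R^{n\times n}$, define

$$G(z,t)=\begin{pmatrix}\nabla f(x)+v(t)+\nabla c_{\mathcal A}(x)\lambda\\ c_{\mathcal A}(x)\end{pmatrix},\qquad K(z,B)=\begin{pmatrix}B+\sum_{i\in\mathcal A}\lambda_i\nabla^2c_i&\nabla c_{\mathcal A}(x)\\ \nabla c_{\mathcal A}(x)^T&0\end{pmatrix}.$$

The Jacobian of $G(\cdot,t)$ is $K(z):=K(z,\nabla^2f(x))$. One linear system gives the approximate Newton step

$$\mathcal N(z,B,t)=z-K(z,B)^{-1}G(z,t).\tag{2.2}$$

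### 2.3 Computing the trial point by extrapolation

The parameters of level $\nu$ are

$$d=\nu^2,\qquad\omega=(1+1/\nu)^{1/(nd)},\qquad t_0=2^{-1/(\omega-1)},\qquad t_{j+1}=t_j^{\omega}.\tag{2.3}$$

Since $0<\omega-1\le1/(\nu nd)$, we have

$$t_0\le2^{-\nu d},\qquad t_{j+1}\le t_j/2,\qquad t_{j+nd}=t_j^{1+1/\nu}.\tag{2.4}$$

Write $D_j(x,h)=(\nabla f(x+he_j)-\nabla f(x))/h$. With each $t_j$, $j\ge1$, we store an approximate zero $z_j$ of $G(\cdot,t_j)$ and an approximate Hessian column $u_j$. The first $nd$ pairs come from Section 2.5. For $j>nd$ we proceed as follows.

1. Interpolate the $d$ pairs $(t_l,z_l)$, $j-d\le l<j$, by a polynomial of degree less than $d$, and evaluate it at $t_j$. Apply $\mathrm P_{\mathcal A}$ to the $x$-part. Call the result $\hat z_j=(\hat x_j,\hat\lambda_j)$.
2. For $i=1,\dots,n$, interpolate in the same way the $d$ pairs $(t_l,u_l)$ with $j-nd\le l<j$ and $l\equiv i\pmod n$. The value at $t_j$ is the $i$th column of $B_j$.

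If the trial point $\hat x_j$ is accepted, we store

$$z_j=\mathcal N(\hat z_j,B_j,t_j),\qquad u_j=D_j(\hat x_j,t_j^d).\tag{2.5}$$

### 2.4 The acceptance rule

Besides the iterates $x^k$, we keep reference points $y^k\in\Omega$ such that

$$y^0=x^0,\qquad f(y^{k+1})\le\min\{f(y^k),f(x^{k+1})\}.\tag{2.6}$$

By default, $y^{k+1}$ is the better of $y^k$ and $x^{k+1}$. The convergence proofs use only (2.6).

> **Acceptance Rule.** The trial point $\hat x_j$ is accepted as $x^{k+1}$ if
> $$\psi(\hat x_j)\le\nu t_j,\qquad f(\hat x_j)\le f(y^k)+\nu t_j,\tag{2.7}$$
> and, when $j\ge nd+3$, also
> $$\|\hat x_j-\hat x_{j-1}\|\le\nu\min\{t_{j-1},\ \|\hat x_{j-1}-\hat x_{j-2}\|^\omega\}.\tag{2.8}$$

### 2.5 The restoration phase

Each level begins with the following procedure, which selects the working set and supplies the initial interpolation data.

**Algorithm 1: Restoration from $y\in\Omega$**

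1. Put $F(x)=f(x)+v(t_0)^Tx$ and $x=y$, and repeat the following steps.
   - Let $x^+=\mathrm P_{\mathcal E}(x-s\nabla F(x))$, where $s$ is the first of $1,\frac12,\frac14,\dots$ for which $F(x^+)\le F(x)-\|x^+-x\|^2/(4s)$.
   - Let $\mathcal A=\{i\mid c_i(x^+)=0\}$, and define $\lambda$ by $x-s\nabla F(x)-x^+=s\nabla c_{\mathcal A}(x^+)\lambda$.
   - Set $x=x^+$ and $z=(x,\lambda)$. End the repetition if $\|G(z,t_0)\|\le t_0^{\nu d}$.
2. Put $h=t_0^d$ and $B=(D_1(x,h),\dots,D_n(x,h))$. For $i=1,\dots,3d$, let $\tau_i=t_0+ih$. Starting from $z$, apply $\mathcal N(\cdot,B,\tau_i)$ exactly $d(3d+2)$ times, and call the result $\bar z_i$.
3. Let $\pi$ be the polynomial of degree less than $3d$ with $\pi(\tau_i)=\bar z_i$. For $j=1,\dots,nd$, set $z_j=\pi(t_j)$ and $u_j=D_j(x_j,t_j^d)$, where $x_j$ is the $x$-part of $z_j$.

### 2.6 The statement of the algorithm

**Algorithm 2: Extrapolated active-set method**

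Given $x^0\in\Omega$, set $k=0$. For $\nu=1,2,\dots$, do the following.

1. Take the $\nu$th triple and the parameters (2.3).
2. Run step 1 of Algorithm 1 from $y^k$, and record its output $x$.
3. Run steps 2 and 3 of Algorithm 1.
4. For $j=nd+1,nd+2,\dots$, compute $\hat z_j$ and $B_j$. If $\hat x_j$ violates the Acceptance Rule, go to the next level. Otherwise record $\hat x_j$ and compute (2.5).

To *record* a point means to call it $x^{k+1}$, choose $y^{k+1}$, and increase $k$ by one. The algorithm also goes to the next level whenever the matrix in (2.2) is singular.

**Remark 2.1.** With the default reference points, a pass through step 4 uses the value $f(\hat x_j)$, the gradients at $\hat x_j$ and $\hat x_j+t_j^de_j$, and one linear system. The interpolations are given explicitly by Lagrange's formula.

## 3 Global convergence

This section uses only the first assumption of [18].

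**(A1)** The function $f:\mathbb R^n\to\mathbb R$ is of class $C^2$.

Put $\Lambda=\max_\Omega\|\nabla f\|+3$ and define the compact sets

$$Z_{\mathcal A}=\{(x,\lambda)\mid x\in\Omega_{\mathcal A},\ \|\lambda\|_\infty\le\Lambda,\ \lambda_i\ge0\text{ for }i\in\mathcal A\cap\mathcal I\}.$$

**Lemma 3.1.** *Under (A1), step 1 of Algorithm 1 is well defined and finite. Its output satisfies $z\in Z_{\mathcal A}$ and $f(x)\le f(y)+4\sqrt m\,t_0$.*

**Proof** Let $\ell>0$ be a Lipschitz constant of $\nabla f$ on the convex hull of $\Omega$. As $x^+$ is a nearest point and $x\in\Omega$,

$$\nabla F(x)^T(x^+-x)\le-\|x^+-x\|^2/(2s).$$

So the decrease test holds for $s\le1/(2\ell)$, and the accepted values of $s$ are bounded away from zero. Since $F$ is bounded below on $\Omega$, an infinite repetition would have $x^+-x\to0$.

The blockwise formula for $\mathrm P_{\mathcal E}$ shows that $\lambda$ exists and that $\lambda_i\ge0$ for $i\in\mathcal A\cap\mathcal I$. Moreover,

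$$\|G((x^+,\lambda),t_0)\|=\|\nabla F(x^+)-\nabla F(x)+(x-x^+)/s\|\le(\ell+1/s)\|x^+-x\|.$$

Hence the repetition ends. At that moment $\|G\|\le1$ and $\|v(t_0)\|\le2t_0\le1$, so $2|\lambda_i|\le\Lambda$. The last claim follows from $F(x)\le F(y)$ and $\|x-y\|\le2\sqrt m$. □

**Theorem 3.2.** *Under (A1), Algorithm 2 generates an infinite sequence in $\Omega$, and each of its accumulation points is a KKT point of BCOP.*

**Proof** Every level records at least one point, so the sequence is infinite. If some level never ends, then $\psi(x^k)\to0$ by (2.7).

Otherwise $\nu\to\infty$. The points recorded in step 4 satisfy $\psi\le\nu2^{-\nu}\to0$. Those recorded in step 2 have multipliers with $(x,\lambda)\in Z_{\mathcal A}$ and $\|\nabla f(x)+\nabla c_{\mathcal A}(x)\lambda\|\le3t_0\to0$. There are finitely many sets $Z_{\mathcal A}$, all compact, so the accumulation points of these iterates are KKT points too. □

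## 4 Local convergence

We call a set or function *definable* if it is globally subanalytic, that is, definable in the structure $\mathbb R_{\rm an}$ [9, 10]. Our only further assumption is the following.

**(SA)** The restriction of $f$ to some compact neighborhood of $\Omega$ is definable.

It holds if $f$ is real analytic near $\Omega$ or is semialgebraic. We use three standard facts [9, 10].

- **(F1)** Semialgebraic sets are definable, and so is anything described by a first-order formula in definable objects. A definable subset of $\mathbb R$ is a finite union of points and intervals. A definable set of measure zero is nowhere dense.
- **(F2)** Suppose a definable subset of $\mathbb R^N\times(0,1)$ has finite fibers over all small $\mu>0$. Then over some interval $(0,\bar\mu)$ it is a finite, possibly empty, union of graphs of definable maps. A bounded definable function on $(0,\bar\mu)$ equals $\varphi(\mu^{1/q})$ for small $\mu$, where $q$ is a positive integer and $\varphi$ is analytic at $0$.
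- **(F3)** If $\varphi_1,\varphi_2$ are continuous definable functions on a compact set and $\varphi_1^{-1}(0)\subseteq\varphi_2^{-1}(0)$, then $|\varphi_2|^N\le C|\varphi_1|$ for some constants $N,C>0$.

The first two lemmas show that one of the triples produces well-behaved solution curves. For a working set $\mathcal A$, consider the map $(x,\lambda)\mapsto-\nabla f(x)-\nabla c_{\mathcal A}(x)\lambda$. It is a $C^1$ map from the $n$-dimensional manifold $\{c_{\mathcal A}=0\}\times\mathbb R^{|\mathcal A|}$ to $\mathbb R^n$, and the kernel of its differential at $z$ is $\ker K(z)$. Let $\Sigma$ be the union, over all $\mathcal A$, of the images of $\{z\in Z_{\mathcal A}\mid\det K(z)=0\}$. By Sard's theorem, $\Sigma$ has measure zero. Under (SA) it is definable.

**Lemma 4.1.** *Under (A1) and (SA), there are $a,b\in\mathbb Q^n$ of norm at most one with the following properties.*

*(i) $\mu a+\mu^2b\notin\Sigma$ for all small $\mu>0$.*

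*(ii) Every $a_{[i]}$ is nonzero, and $a_{[i]},b_{[i]}$ are linearly independent whenever $p_i\ge2$.*

**Proof** The pairs in $\mathbb R^{2n}$ that violate (i) or (ii) form a definable set. If (i) fails, then by (F1) we have $\mu a+\mu^2b\in\Sigma$ for all small $\mu>0$. Thus $a/l+b/l^2\in\Sigma$ for some positive integer $l$. For each $l$, this confines $(a,b)$ to a set of measure zero. The pairs violating (ii) also have measure zero. By (F1) the exceptional set is nowhere dense, so it misses a rational pair of the required size. □

**Lemma 4.2.** *Assume (A1) and (SA), and let $a,b$ be as in Lemma 4.1. There are a positive integer $q$, constants $\bar t\in(0,1)$ and $A,C\ge1$, and for each $\mathcal A$ finitely many analytic curves $\zeta:[0,\bar t]\to Z_{\mathcal A}$, called branches, such that the following hold. Here $\xi$ is the $x$-part of $\zeta$, and $H(t)=\nabla^2f(\xi(t))$.*

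*(i) For $0<t\le\bar t$, the zeros of $G(\cdot,t)$ in $Z_{\mathcal A}$ are exactly the points $\zeta(t)$.*

*(ii) $H$ is analytic, and $\|\zeta^{(l)}(t)\|,\|H^{(l)}(t)\|\le l!\,C^l$ for all $l\ge1$ and $t\in[0,\bar t]$.*

*(iii) $\|K(\zeta(t))^{-1}\|\le t^{-A}$ for $0<t\le\bar t$.*

*(iv) $\xi(0)$ is a KKT point of BCOP. Either $\Omega_{\mathcal A}=\{-1,1\}^n$, or $\xi(t)=\xi(0)+t^\beta g+\mathcal O(t^{\beta+1})$ for an integer $\beta\ge1$ and a vector $g\ne0$.*

**Proof** Consider the definable set of pairs $(z,\mu)\in Z_{\mathcal A}\times(0,1)$ with

$$\nabla f(x)+\mu a+\mu^2b+\nabla c_{\mathcal A}(x)\lambda=0.$$

For small $\mu$, the matrix $K(z)$ is nonsingular on the fiber over $\mu$. The fiber is therefore discrete and compact, hence finite. Apply (F2) to this set, to the resulting maps, and to the Hessian of $f$ along them. Take a common $q$ and substitute $\mu=t^q$. For small $\bar t$ this gives (i), and Cauchy's estimates give (ii).

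The smallest singular value of $K(\zeta(t))$ is a positive bounded definable function of $t>0$. By (F2), it is at least a fixed power of $t$ near zero. After decreasing $\bar t$, we obtain (iii).

By continuity, $\zeta(0)\in Z_{\mathcal A}$ and $G(\zeta(0),0)=0$, so $\xi(0)$ is a KKT point. If $\xi$ is not constant, its Taylor series has the form in (iv). If $\xi$ is constant, then $v(t)$ lies in the range of $\nabla c_{\mathcal A}(\xi(0))$ for all small $t$, and so do $a$ and $b$. By Lemma 4.1(ii), every index then belongs to $\mathcal A$ and every $p_i$ equals one. Thus $\Omega_{\mathcal A}=\{-1,1\}^n$. □

Fix this triple $(a,b,q)$, and call a level *regular* if it uses it. There are infinitely many regular values of $\nu$.

Applying (F3) to $\|x-x'\|$ and $\|\nabla^2f(x)-\nabla^2f(x')\|$ shows that $\nabla^2f$ is Hölder continuous near $\Omega$, with some exponent $\alpha\in(0,1]$. After enlarging $C$,

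$$\|D_j(x,h)-\nabla^2f(x')e_j\|\le C(\|x-x'\|+h)^\alpha\tag{4.9}$$

whenever $x'\in\Omega$ and $\|x-x'\|+h$ is small. Below, $C$ may be enlarged further but never depends on $\nu$ or $j$. By (2.4), for each fixed $C'$ we have $(C')^d\le1/t_0$ once $\nu$ is large. This absorbs all constants, uniformly in $j$.

Lemmas 4.3–4.5 are stated under (A1) and (SA), for all sufficiently large regular $\nu$.

**Lemma 4.3.** *Let $\zeta$ be a branch and $0<t\le2t_0$. Suppose that $\|z-\zeta(t)\|\le t^{d/2}$ and $\|B-H(t)\|\le t^{\alpha d/3}$. Then $K(z,B)$ is nonsingular, and*

$$\|\mathcal N(z,B,t)-\zeta(t)\|\le t^{2\nu}\|z-\zeta(t)\|.$$

**Proof** For $z'$ on the segment from $\zeta(t)$ to $z$, Hölder continuity gives

$$\|K(z')-K(z,B)\|\le Ct^{\alpha d/3}\le\tfrac12t^{A+2\nu},$$

because $d=\nu^2$ and $\nu$ is large. Taking $z'=\zeta(t)$ and using Lemma 4.2(iii), we get $\|K(z,B)^{-1}\|\le2t^{-A}$. With $\Delta=z-\zeta(t)$, the claim follows from

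$$\mathcal N(z,B,t)-\zeta(t)=K(z,B)^{-1}\int_0^1\big[K(z,B)-K(\zeta(t)+s\Delta)\big]\Delta\,ds.\qquad\square$$

The next two proofs use the usual interpolation bound. If $\|\varphi^{(l)}\|\le l!\,C^l$ on $[0,\bar t]$, then interpolating $\varphi$ at $l$ nodes $s_i$ in this interval gives an error at most $C^l\prod_i|t-s_i|$ at $t\in[0,\bar t]$.

**Lemma 4.4.** *Algorithm 1 meets no singular matrix. There is a branch $\zeta$ for its working set such that, for $j=1,\dots,nd$,*

$$\|z_j-\zeta(t_j)\|\le t_j^d,\qquad\|u_j-H(t_j)e_j\|\le t_j^{\alpha d/2}.\tag{4.10}$$

*Moreover, $f(\xi(0))\le f(y)+Ct_0$.*

**Proof** Let $S$ be the zero set of $G$ in $Z_{\mathcal A}\times[0,\bar t]$. If $S$ is empty, then $\|G\|$ has a positive lower bound there, and step 1 cannot return $\mathcal A$ for large $\nu$. Otherwise, apply (F3) to $\|G\|$ and the distance to $S$. Since $\|G(z,t_0)\|\le t_0^{\nu d}$, some $(z',t')\in S$ lies within $t_0^{2d}$ of $(z,t_0)$. Then $t'>0$, so $z'=\zeta(t')$ for a branch $\zeta$. Consequently,

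$$\|z-\zeta(t_0)\|\le(1+C)t_0^{2d}\le h.$$

In particular $\|x-\xi(0)\|\le(C+1)t_0$, and the bound on $f(\xi(0))$ follows from Lemma 3.1.

In step 2 we have $t_0\le\tau_i\le2t_0$ and

$$\|z-\zeta(\tau_i)\|+h\le(2+3Cd)h\le t_0^{d/2}.$$

By (4.9), $\|B-H(\tau_i)\|\le\sqrt n\,Ct_0^{\alpha d/2}\le\tau_i^{\alpha d/3}$. Lemma 4.3 therefore applies to each successive Newton step, with contraction factor $\tau_i^{2\nu}\le t_0$. This gives $\|\bar z_i-\zeta(\tau_i)\|\le h^{3d+2}$.

The Lagrange basis polynomials of the nodes $\tau_i$ are bounded by $h^{1-3d}$ on $[0,t_0]$. Hence, on that interval,

$$\|\pi(t)-\zeta(t)\|\le(2Ct_0)^{3d}+3dh^3=\big((2C)^{3d}+3d\big)h^3\le h^2.$$

For $j\le nd$ we have $t_j\ge t_0^2$, so $h^2\le t_j^d$. This proves the first bound in (4.10). The second follows from (4.9), since $C(2t_j^d)^\alpha\le t_j^{\alpha d/2}$. □

The following lemma is the central estimate. Extrapolation loses at most $2\nu$ in the exponent of accuracy, and one Newton step recovers it.

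**Lemma 4.5.** *For every $j>nd$ reached in step 4,*

$$\|\hat z_j-\zeta(t_j)\|\le t_j^{d-2\nu},\tag{4.11}$$

*and $K(\hat z_j,B_j)$ is nonsingular. If $\hat x_j$ is accepted, then (4.10) holds for $j$.*

**Proof** Suppose that (4.10) holds for all smaller indices, and write $t=t_j$. By (2.4), all nodes used at step $j$ lie in $[2t,t^{1-1/\nu}]$, and any two of them differ by a factor of at least two. Each factor $|t-t_i|/|t_l-t_i|$ in a Lagrange weight is thus at most $2$.

Suppose that the datum at each node $t_l$ has error at most $t_l^s$, where $0<s\le d$. By Lemma 4.2(ii), the extrapolated value then has error at most

$$C^dt^{(1-1/\nu)d}+d\,2^dt^{(1-1/\nu)s}\le t^{(1-1/\nu)s-1}.$$

With $s=d$ and (2.1), this gives $\|\hat z_j-\zeta(t)\|\le2t^{d-\nu-1}\le t^{d-2\nu}$, which is (4.11). With $s=\alpha d/2$, applied to each column, it gives

$$\|B_j-H(t)\|\le\sqrt n\,t^{(1-1/\nu)\alpha d/2-1}\le t^{\alpha d/3}.$$

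Since $d-2\nu\ge d/2$, Lemma 4.3 applies. It yields nonsingularity and $\|z_j-\zeta(t)\|\le t^d$. Finally, by (4.9),

$$\|u_j-H(t)e_j\|\le C(2t^{d-2\nu})^\alpha\le t^{\alpha d/2}.\qquad\square$$

**Lemma 4.6.** *Under (A1) and (SA), Algorithm 2 visits only finitely many levels.*

**Proof** Suppose that every level ends, and let $f_\infty=\lim_kf(y^k)$. Consider a large regular level. Let $\zeta$ be the branch from Lemma 4.4 and put $x^*=\xi(0)$.

That lemma gives $f(x^*)\le f_\infty+o(1)$ as $\nu\to\infty$ through regular levels. There are finitely many branches, so $f(x^*)$ ranges over a finite set. Therefore $f(x^*)\le f_\infty$ when $\nu$ is large.

By (4.11), $\|\hat x_j-x^*\|\le(C+1)t_j$. The functions $f$ and $\psi$ are Lipschitz on $\Omega$, and $\psi(x^*)=0$. Thus (2.7) holds for every $j$ when $\nu$ is large. Likewise,

$$\|\hat x_j-\hat x_{j-1}\|\le2(C+1)t_{j-1}\le\nu t_{j-1}.$$

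It remains to check the second bound in (2.8). If $\Omega_{\mathcal A}=\{-1,1\}^n$, then $\hat x_j=x^*$ for every $j$, and the bound is trivial. Otherwise, Lemma 4.2(iv) and (4.11) give $\|\hat x_j-x^*-t_j^\beta g\|\le\|g\|t_j^\beta/8$ for large $\nu$. Since $t_j\le t_{j-1}/2$,

$$\tfrac14\|g\|t_{j-1}^\beta\le\|\hat x_j-\hat x_{j-1}\|\le2\|g\|t_{j-1}^\beta.$$

Using $t_{j-1}=t_{j-2}^\omega$, we obtain

$$\|\hat x_j-\hat x_{j-1}\|\le2\|g\|(4/\|g\|)^\omega\|\hat x_{j-1}-\hat x_{j-2}\|^\omega.$$

As $1<\omega\le2$ and only finitely many vectors $g$ occur, the coefficient is at most $\nu$ for large $\nu$.

So every trial point of this level is accepted. By Lemmas 4.4 and 4.5, no singular matrix occurs. The level never ends, which is a contradiction. □

We can now prove the main result.

**Theorem 4.7.** *Assume (A1) and (SA), and let $x^0\in\Omega$ be arbitrary. The sequence generated by Algorithm 2 converges to a KKT point $x^*$ of BCOP, and $f(x^*)\le f(y^k)\le f(x^k)$ for all $k$. If $\nu$ and $\omega>1$ are the parameters of the last level, then*

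$$\|x^{k+1}-x^*\|\le8\nu\|x^k-x^*\|^\omega\qquad\text{for all sufficiently large }k.$$

*With the default reference points, all but finitely many iterations use one value of $f$, two gradients and one linear system.*

**Proof** By Lemma 4.6, there is a level that never ends. Put $\delta_k=\|x^{k+1}-x^k\|$. By (2.8), $\sum_k\delta_k<\infty$, so $x^k$ converges to some $x^*\in\Omega$. By (2.7), $\psi(x^*)=0$ and $f(x^*)\le\lim_kf(y^k)$. Together with (2.6), this proves the first statement.

For large $k$, (2.8) gives $\delta_{k+1}\le\nu\delta_k^\omega\le\delta_k/3$. Hence $\delta_k/2\le\|x^k-x^*\|\le2\delta_k$, and

$$\|x^{k+1}-x^*\|\le2\nu\delta_k^\omega\le8\nu\|x^k-x^*\|^\omega.$$

The cost is given by Remark 2.1. □

**Remark 4.1.** Accuracy $\|x^k-x^*\|\le\varepsilon$ is therefore reached with $\mathcal O(\log\log(1/\varepsilon))$ evaluations and linear systems in total. The constant depends on the problem and on $x^0$.

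## 5 Dependence of the order on the objective

We now show that the order in Theorem 4.7 cannot be replaced by a constant independent of $f$, even if Hessians are available. As in the study of optimal root-finding processes [5], we perturb the function without changing the information already obtained. The additional device is to conceal a displacement of the minimizer from the queries that lie closest to it.

Let $n=2$, $m=1$, and let $\Omega$ be the unit disk. A *method* is a deterministic rule that chooses each query $P_k\in\mathbb R^2$ from the values of $f$, $\nabla f$ and $\nabla^2f$ at $P_1,\dots,P_{k-1}$. We say that a function is *flat* at a point if it vanishes there together with its first and second derivatives.

Let $\mathcal B$ be the Banach algebra of real power series $F=\sum F_{ij}x_1^ix_2^j$ with

$$\|F\|_*=\sum|F_{ij}|3^{i+j}<\infty.$$

On the square $Q=[-2,2]^2$, both $|F|$ and $\|\nabla F\|$ are at most $\|F\|_*$. Call $(U,V,Y)\in\mathcal B^3$ *admissible* if

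$$\|U-x_1\|_*+\|V-x_2\|_*+\|Y-1\|_*\le1/100.$$

For a positive integer $M$, we consider

$$f=YU^2+V^{2M}.\tag{5.12}$$

**Lemma 5.1.** *For an admissible triple, $U$ and $V$ are $2$-Lipschitz on $Q$ and have a unique common zero $\bar x\in Q$. It satisfies $\|x-\bar x\|\le2\|(U(x),V(x))\|$ on $Q$, and it is the only KKT point of (5.12) on $\Omega$.*

**Proof** Let $\Phi=(U,V)$. On $Q$, the map $x\mapsto x-\Phi(x)$ is bounded by $1/100$ and is $(1/100)$-Lipschitz. The contraction principle gives all the claims except the last, and also gives $\|\bar x\|\le1/100$. Clearly $\bar x$ minimizes $f$.

For $x\in\Omega\setminus\{\bar x\}$, put $w=\Phi'(x)^{-1}\Phi(x)$. Then $\|w-x\|\le1/40$, and

$$\nabla f(x)^Tw=(2Y+\nabla Y^Tw)U^2+2MV^{2M}>0.$$

So $\nabla f(x)\ne0$. If $\|x\|=1$, then also $x^Tw>0$, which excludes $\nabla f(x)+2\lambda x=0$ with $\lambda\ge0$. □

**Lemma 5.2.** *Let $N$ be a positive integer, let $M=(12N)^{N+1}+3N+1$, and let $\sigma>0$ be sufficiently small in terms of $N$. Let $U,V,\tilde V\in\mathcal B$ have norm at most $4$. Suppose that*

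$$|U|\ge\eta:=\sigma^{2(12N)^N},\qquad|V|\le2\sigma,\qquad|\tilde V|\le2\sigma$$

*on a set $\mathcal P\subset Q$ of at most $N$ points. Then there is $E\in\mathcal B$ with $\|E\|_*\le1$ such that $U^2E-\sum_{l=0}^{2M-1}V^l\tilde V^{2M-1-l}$ is flat on $\mathcal P$.*

**Proof** We may assume that $\mathcal P$ is nonempty. Write $\equiv$ for congruence modulo the ideal of functions flat on $\mathcal P$. Define the polynomial $R$ by

$$1-TR(T)=\prod_{P\in\mathcal P}(1-T/U(P))^3.$$

Then $UR(U)\equiv1$ and $\|R(U)\|_*\le(5/\eta)^{3N}$.

Next, reduce $T^M$ modulo $\prod_{P\in\mathcal P}(T-V(P))^3$. In the Newton form of the remainder, the divided difference of order $l<3N$ has modulus at most $\binom Ml(2\sigma)^{M-l}$. Substituting $T=V$, we see that $V^M$ is congruent to an element of norm at most

$$\sum_{l<3N}\binom Ml(2\sigma)^{M-l}5^l\le6^M(2\sigma)^{M-3N}.$$

The same holds for $\tilde V^M$. Each term of the sum in the statement contains $V^M$ or $\tilde V^M$ as a factor. The sum is therefore congruent to some $S$ with $\|S\|_*\le C_N\sigma^{M-3N}$, where $C_N$ depends only on $N$.

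Take $E=R(U)^2S$. Then $U^2E\equiv S$. Since $\eta^{6N}=\sigma^{(12N)^{N+1}}$, we have $\|E\|_*\le5^{6N}C_N\sigma\le1$. □

**Theorem 5.3.** *For every method and every $\varrho>1$, there is $f\in C^\infty(\mathbb R^2)$, analytic near the unit disk, with the following property. BCOP on the disk has exactly one KKT point $x^*$, and for some $C>0$,*

$$\|P_k-x^*\|\ge\exp(-C\varrho^k)\qquad\text{for all }k.$$

*Consequently, no method that eventually uses at most a fixed number of evaluations per iteration has a fixed R-order, or Q-order, greater than one on all such problems.*

**Proof** Fix a $C^\infty$ cutoff that equals one near $\Omega$ and is supported in $Q$. The objective will be its product with a function (5.12). A query outside $Q$ is answered by zeros and has distance at least one from $x^*$. We may therefore treat it as the corner $(2,2)$ and assume that all queries lie in $Q$.

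Choose $N$ with $(20N)^{1/N}\le\varrho$, and take $M$ from Lemma 5.2. Let $\sigma_0>0$ be small in terms of $N$, and put $\sigma_{r+1}=\sigma_r^{20N}$. Group the queries into batches of $N$, numbered $r=0,1,\dots$. Starting from $(U,V,Y)=(x_1,x_2,1)$, we modify the triple as the queries arrive. Let $\bar x_r$ be the common zero of $U$ and $V$ at the start of batch $r$. We maintain three properties.

(a) No modification changes an earlier answer.

(b) Batch $r$ changes the triple by at most $(N+2)\sigma_r^2$ in total norm.

(c) Each query of batch $r$ has distance at least $2\sigma_{r+1}$ from $\bar x_{r+1}$.

By (b), the triple stays admissible, and Lemma 5.1 gives $\|\bar x_{r+1}-\bar x_r\|\le2(N+2)\sigma_r^2$. By (c), it follows that

$$\|P-\bar x_r\|\ge\sigma_{l+1}\qquad\text{for every query }P\text{ of a batch }l<r.\tag{5.13}$$

For $P\in Q$, put $\ell_P(x)=\|x-P\|^4/2500$. This function is flat at $P$, and $\|\ell_P\|_*\le1$.

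Consider batch $r$ and write $\sigma=\sigma_r$. Let $W_0$ be the product of the $\ell_P$ over the queries of all earlier batches. By (5.13),

$$W_0(x)\ge(\sigma_1\cdots\sigma_r)^{5N}\ge\sigma^{10N}\qquad\text{if }\|x-\bar x_r\|\le\sigma/2.\tag{5.14}$$

Number the queries of this batch $P_1,\dots,P_N$. Call $P_i$ *near* if $\|P_i-\bar x_r\|<2^{-i}\sigma$, and *far* otherwise.

*Step 1: keeping near queries away from the curve $U=0$.* Let $\eta_0=\sigma^2$ and $\eta_i=\eta_{i-1}^{12N}$. Before answering a near query $P_i$, we ensure that $|U(P_i)|\ge\eta_i$.

Suppose that this inequality fails. Every earlier near query of the batch has $|U|\ge\eta_{i-1}$, so its distance from $P_i$ is at least $\eta_{i-1}/4$. Every earlier far query has distance at least $2^{-i}\sigma\ge\eta_{i-1}$ from $P_i$. Hence $W_i=W_0\prod_{l<i}\ell_{P_l}$ satisfies

$$W_i(P_i)\ge\sigma^{10N}\eta_{i-1}^{5N}\ge\eta_{i-1}^{10N}.$$

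Replace $U$ by $U+\sigma^2W_i$. Then $|U(P_i)|\ge\eta_{i-1}^{10N+1}-\eta_i\ge\eta_i$. The earlier answers and the values of $U$ at earlier queries are unchanged. At the end of the batch, $|U|\ge\eta_N=\eta$ at all its near queries.

*Step 2: moving the minimizer.* After the batch has been answered, let $W$ be the product of $W_0$ and the $\ell_P$ of its far queries. Call a query of the batch *central* if it lies within $2^{-N-1}\sigma$ of $\bar x_r$. A central query $P$ has distance at least $2^{-N-1}\sigma$ from all far queries. So $W(P)\ge\sigma^{15N}$ by (5.14).

The numbers $\delta$ for which $|V(P)+\delta W(P)|<4\sigma_{r+1}$ at some central $P$ form a set of measure at most $8N\sigma^{5N}<\sigma^2$. Choose $\delta\in[0,\sigma^2]$ outside this set, and put $\tilde V=V+\delta W$.

Since $V(\bar x_r)=0$, we have $|V|\le\sigma$ and $|\tilde V|\le2\sigma$ at all near queries. Let $E$ be given by Lemma 5.2 for these queries, and replace $(V,Y)$ by $(\tilde V,\,Y-\delta WE)$. The function (5.12) changes by

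$$\delta W\Big(\sum_{l=0}^{2M-1}V^l\tilde V^{2M-1-l}-U^2E\Big).$$

The factor $W$ is flat at the far queries and at those of earlier batches. The bracket is flat at the near queries. This proves (a), and (b) holds by construction.

At a central query we have $|\tilde V|\ge4\sigma_{r+1}$, which gives (c) because $\tilde V$ is $2$-Lipschitz. Every other query of the batch has distance at least $2^{-N-1}\sigma-2(N+2)\sigma^2\ge2\sigma_{r+1}$ from $\bar x_{r+1}$. So (c) holds for all of them.

*Step 3: passing to the limit.* By (b), the triples converge in $\mathcal B^3$ to an admissible triple. By (a), its objective gives exactly the recorded answers. By Lemma 5.1, its only KKT point is $x^*=\lim_r\bar x_r$. In the original numbering of the queries, (5.13) yields

$$\|P_k-x^*\|\ge\sigma_{\lceil k/N\rceil}=\sigma_0^{(20N)^{\lceil k/N\rceil}}\ge\exp(-C\varrho^k).$$

For the last statement, suppose that a method eventually uses at most $\kappa$ evaluations per iteration, and add its iterates to the list of queries. Then $x^k$ has index at most $(\kappa+1)k+\mathcal O(1)$ in that list. Its R-order on the constructed problem is thus at most $\varrho^{\kappa+1}$, which can be made arbitrarily close to one. □

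## 6 Conclusion

For $C^2$ subanalytic objectives, superlinear convergence over a product of balls and spheres can be guaranteed without strict complementarity, second-order sufficiency or any hypothesis on the Hessian approximations. The proposed algorithm converges from every feasible point with Q-order greater than one, and it eventually needs two gradients and one linear system per iteration. Theorem 5.3 shows that the order must depend on the objective. Two questions remain open: how to bound the work preceding the last level, and how to determine the best order for a given singularity.
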